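\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{open}[theorem]{Open Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\rw}{\mathrm{rw}}
\newcommand{\rcut}{\mathrm{rcut}}
\newcommand{\ncut}{\mathrm{ncut}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Global Optimality of Graph Cuts without a Dual Certificate:\\
A Short Proof of the Spectral Proximity Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ling and Strohmer showed that the semidefinite relaxations of ratio cuts and normalized cuts recover a partition exactly under a \emph{spectral proximity condition}, which compares the weight between clusters with the algebraic connectivity inside them. Their proof constructs a dual certificate and verifies it separately for each relaxation. We prove both theorems, with the same hypotheses and constants and with uniqueness, by one direct argument of less than a page. It rests on the inequality $Z\succeq Z^2$, valid for every feasible matrix $Z$, and on H\"older's inequality. The argument also shows that the objective grows at least quadratically away from the partition matrix. A graph on four vertices shows that the constant $\frac14$ in the condition for ratio cuts cannot be raised above $\frac13$.
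\end{abstract}

\section{Introduction}

A common way to cluster data is to record their similarities in a weighted graph and to look for a partition with a small ratio cut or normalized cut. These problems are hard in general. Spectral clustering replaces them by an eigenvector computation followed by rounding~\cite{Von07}. Semidefinite programming (SDP) gives tighter relaxations~\cite{XingJ03,PengW07}, whose solution may be the matrix of a partition, in which case nothing is left to round.

Ling and Strohmer~\cite{LingS20} found a deterministic condition for this to happen. For ratio cuts, it asks that the total weight joining any vertex to the other clusters be less than a quarter of the smallest algebraic connectivity of a cluster. Neither the number of clusters nor their sizes appear. The proof in~\cite[Section 6.1]{LingS20} derives the dual conic program and a criterion for uniqueness, solves the complementary slackness equations, and builds a certificate block by block. It then checks, for each relaxation in turn, that one part of the certificate is entrywise positive off the diagonal blocks and the other is positive semidefinite.

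We know of no other proof. The closest later result is due to Boedihardjo, Deng and Strohmer~\cite{BDS21}, who show by a combinatorial computation that the constant $\frac12$ suffices for optimality among \emph{partitions}. That result does not imply exactness of the SDP, and we shall see that its analogue for the SDP is false.

In this paper we compare the partition matrix $X$ directly with an arbitrary feasible matrix $Z$. For ratio cuts the argument runs as follows. Split the Laplacian into its within-cluster part $L_{\iso}$ and its inter-cluster part $L_{\delta}$. Let $\mu$ be the smallest algebraic connectivity of the $k$ clusters, let $\rho$ be the largest inter-cluster degree, and put $\eps=k-\lag X,Z\rag$. Then
\[
\lag L_{\iso},Z-X\rag\geq\mu\eps,
\qquad
\lag L_{\delta},Z-X\rag\geq-2\Tr\big(L_{\delta}(I-Z)X\big)\geq-4\rho\eps.
\]
The first inequality expresses the spectral gap, the second follows from $Z\succeq Z^2$, and the third is H\"older's inequality. Since $\eps>0$ unless $Z=X$, adding the two estimates proves the theorem. With vertex weights, the same lines cover normalized cuts.

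Several ingredients come from earlier work. The splitting of the Laplacian, the joint formulation of the two programs, and the elementary degree estimates are those of~\cite{LingS20}. The first inequality above, together with $\|Z-X\|_F^2\leq2\eps$, is a case of the curvature lemma of Vu, Cho, Lei and Rohe~\cite{VuCLR13}. Direct comparison of objective values over the same feasible set was used for random models by Bunea, Giraud, Royer and Verzelen~\cite{BGRV16} and by Giraud and Verzelen~\cite{GiraudV18}; see also~\cite{ChenY19} for diffusion k-means. In particular, our H\"older step uses a weighted, cluster-by-cluster form of an identity from~\cite{GiraudV18}: the entrywise $\ell^1$ norm of $X-XZ$ is twice the mass of $Z$ outside the diagonal blocks. What we add is to combine $Z\succeq Z^2$ with $L_{\delta}\succeq0$. This leaves a single error term, which is controlled by the same quantity $\eps$ as the main term, so that cluster sizes never enter. Every step is proved below, and no result of these papers is used as a black box in our proofs.

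\subsection{Organization of the paper}

Section~\ref{s:cuts} sets up graph cuts, and Section~\ref{s:sdp} states the relaxations and the main theorems. Section~\ref{s:bounds} examines the constant $\frac14$ through an example. All proofs are in Section~\ref{s:proofs}.

\subsection{Notation}

We write $I$ for the $N\times N$ identity, $1_N$ for the all-ones vector, and $1_{\Gamma}\in\RR^N$ for the indicator of a set $\Gamma$. The operator norm, the Frobenius norm and the largest absolute row sum of $Z$ are $\|Z\|$, $\|Z\|_F$ and $\|Z\|_{\infty}$. If $Z$ has real spectrum, its eigenvalues are $\lambda_1(Z)\leq\lambda_2(Z)\leq\cdots$. The symbols $\geq$ and $|\cdot|$ act entrywise, while $\succeq$ is the semidefinite order on the space $\mathcal{S}_N$ of real symmetric $N\times N$ matrices. Finally, $\lag Y,Z\rag:=\Tr(Y^{\top}Z)$, which is nonnegative when $Y,Z\succeq0$.

\section{Graph Laplacians and graph cuts}\label{s:cuts}

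Let $W\in\mathcal{S}_N$ be an entrywise nonnegative weight matrix, with degree matrix $D:=\diag(W1_N)$ and Laplacian $L:=D-W$. For $v\in\RR^N$,
\begin{equation}\label{eq:lap}
(Lv)_i=\sum_jW_{ij}(v_i-v_j),\qquad v^{\top}Lv=\sum_{i<j}W_{ij}(v_i-v_j)^2.
\end{equation}
Fix a partition of the vertices into $k<N$ nonempty clusters $\Gamma_1,\dots,\Gamma_k$. Write $W=W_{\iso}+W_{\delta}$, where $W_{\iso}$ keeps the weights inside clusters and $W_{\delta}$ those between clusters. Their degree matrices are $D_{\iso},D_{\delta}$ and their Laplacians are $L_{\iso},L_{\delta}$. Applying~\eqref{eq:lap} to these two graphs gives
\begin{equation}\label{eq:split}
L=L_{\iso}+L_{\delta},\qquad L_{\iso}\succeq0,\qquad L_{\delta}\succeq0,\qquad L_{\iso}1_{\Gamma_a}=0\quad(1\leq a\leq k).
\end{equation}
For normalized cuts we also need
\[
L_{\sym}:=D^{-\frac12}LD^{-\frac12},\qquad P_{\delta}:=D^{-1}W_{\delta},\qquad L_{\rw,\iso}:=D_{\iso}^{-1}L_{\iso}.
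\]
As in~\cite{LingS20}, a statement involving $L_{\rw,\iso}$ presupposes that $D_{\iso}$, and hence $D$, is invertible.

Both $L_{\iso}$ and $L_{\rw,\iso}$ are block diagonal, with one block for each cluster, marked by the superscript $(a,a)$. Each block is singular and similar to a positive semidefinite matrix. Removing one zero eigenvalue from each block shows that
\begin{equation}\label{eq:blocks}
\lambda_{k+1}(L_{\iso})=\min_a\lambda_2\big(L_{\iso}^{(a,a)}\big),\qquad
\lambda_{k+1}(L_{\rw,\iso})=\min_a\lambda_2\big(L_{\rw,\iso}^{(a,a)}\big),
\end{equation}
where clusters with one vertex are left out of the minima.

The two kinds of cut differ only in how they measure the size of a cluster. Let $M$ be a diagonal matrix of positive vertex weights, and define
\begin{equation}\label{def:X}
A:=M^{-\frac12}LM^{-\frac12},\qquad
\varphi:=M^{\frac12}1_N,\qquad
\varphi_a:=M^{\frac12}1_{\Gamma_a},\qquad
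X:=\sum_{a=1}^k\frac{\varphi_a\varphi_a^{\top}}{\varphi_a^{\top}\varphi_a}.
\end{equation}
The vectors $\varphi_a\in\RR^N$ are nonnegative, have disjoint supports and add up to $\varphi$. The \emph{partition matrix} $X$ is the orthogonal projection onto their span, and
\[
\lag A,X\rag=\sum_{a=1}^k\frac{\sum_{i\in\Gamma_a,\,j\notin\Gamma_a}W_{ij}}{\sum_{i\in\Gamma_a}M_{ii}}.
\]
For $M=I$ this is the ratio cut of the partition, and we write $X=X_{\rcut}$. For $M=D$ it is the normalized cut, and we write $X=X_{\ncut}$.

\section{SDP relaxation and main results}\label{s:sdp}

\subsection{The semidefinite programs}

Every partition matrix with $k$ clusters is feasible for
\begin{equation}\label{prog}
\min_{Z\in\mathcal{S}_N}\ \lag A,Z\rag\quad\text{s.t.}\quad Z\succeq0,\quad Z\geq0,\quad\Tr(Z)=k,\quad Z\varphi=\varphi.
\end{equation}
The choice $M=I$, for which $A=L$ and $\varphi=1_N$, is the {\bf RatioCut-SDP}. The choice $M=D$, for which $A=L_{\sym}$ and $\varphi=D^{\frac12}1_N$, is the {\bf NCut-SDP}.

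\subsection{Main theorems}

Together with~\eqref{eq:blocks}, the next two statements are Theorems 3.1 and 3.2 of Ling and Strohmer~\cite{LingS20}.

\begin{theorem}[{\bf Exactness of RatioCut-SDP}]\label{thm:rcut}
If
\begin{equation}\label{cond:rcut}
\|D_{\delta}\|<\frac{\lambda_{k+1}(L_{\iso})}{4},
\end{equation}
then $X_{\rcut}$ is the unique minimizer of the RatioCut-SDP.
\end{theorem}

\begin{theorem}[{\bf Exactness of NCut-SDP}]\label{thm:ncut}
If
\begin{equation}\label{cond:ncut}
\frac{\|P_{\delta}\|_{\infty}}{1-\|P_{\delta}\|_{\infty}}<\frac{\lambda_{k+1}(L_{\rw,\iso})}{4},
\end{equation}
then $X_{\ncut}$ is the unique minimizer of the NCut-SDP.
\end{theorem}

We obtain both from one inequality, which holds for any vertex weights.

\begin{theorem}[{\bf Quadratic growth}]\label{thm:growth}
Let
\[
\mu:=\lambda_{k+1}\big(M^{-\frac12}L_{\iso}M^{-\frac12}\big),\qquad\rho:=\|M^{-1}D_{\delta}\|.
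\]
If $4\rho<\mu$, then every feasible point $Z$ of~\eqref{prog} satisfies
\begin{equation}\label{eq:growth}
\lag A,Z\rag-\lag A,X\rag\geq\frac{\mu-4\rho}{2}\,\|Z-X\|_F^2.
\end{equation}
In particular, $X$ is the unique minimizer of~\eqref{prog}.
\end{theorem}

Beyond uniqueness,~\eqref{eq:growth} says that a feasible matrix with nearly optimal value is close to $X$. This is useful when the SDP is solved only approximately.

\section{Near-optimality of the constant}\label{s:bounds}

This section is not needed for the main theorems. By~\cite[Theorem 2.2]{BDS21}, a partition with $\|D_{\delta}\|<\frac12\lambda_{k+1}(L_{\iso})$ is the unique minimizer of the ratio cut among partitions into $k$ clusters. One might hope that the SDP is exact in the same range. The following example shows that it need not be.

\begin{proposition}[{\bf A path on four vertices}]\label{prop:path}
Consider the path with edge weights $W_{12}=W_{34}=1$ and $W_{23}=w$, and let $\Gamma_1=\{1,2\}$ and $\Gamma_2=\{3,4\}$. Then $\|D_{\delta}\|=w$ and $\lambda_3(L_{\iso})=2$. If $w>\frac23$, then $X_{\rcut}$ is not a minimizer of the RatioCut-SDP.
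\end{proposition}

For $\frac23<w<1$, this partition is therefore the unique minimum ratio cut, yet the SDP misses it. The best constant in~\eqref{cond:rcut} lies between $\frac14$ and $\frac13$.

\begin{open}
What is the largest $c$ such that $\|D_{\delta}\|<c\,\lambda_{k+1}(L_{\iso})$ always makes $X_{\rcut}$ the unique minimizer of the RatioCut-SDP?
\end{open}

\section{Proofs}\label{s:proofs}

\subsection{Proof of Theorem~\ref{thm:growth}}

On a first reading one may take $M=I$, so that $\varphi=1_N$ and $\varphi_a=1_{\Gamma_a}$.

\begin{proof}
By~\eqref{eq:split}, $A$ is the sum of the positive semidefinite matrices $A_{\iso}:=M^{-\frac12}L_{\iso}M^{-\frac12}$ and $A_{\delta}:=M^{-\frac12}L_{\delta}M^{-\frac12}$. Let $Z$ be feasible. Since $\Tr(Z)=\Tr(X)=k$, we may put
\[
\eps:=k-\lag X,Z\rag=\lag I-X,Z\rag=\Tr\big((I-Z)X\big).
\]
The matrix $M^{-\frac12}ZM^{\frac12}$ is nonnegative and its rows sum to one, so its eigenvalues have modulus at most one. It is similar to $Z\succeq0$. Hence the spectrum of $Z$ lies in $[0,1]$, and $Z^2\preceq Z$. Expanding the square and using $X^2=X$, we get
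\begin{equation}\label{eq:key}
0\preceq(Z-X)^2\preceq Z-X+(I-Z)X+X(I-Z).
\end{equation}
Taking traces gives $\|Z-X\|_F^2\leq2\eps$.

\paragraph{Step 1: Edges within clusters.}
The matrix $A_{\iso}\succeq0$ vanishes on the $k$-dimensional range of $X$, so its smallest eigenvalue on the orthogonal complement is $\lambda_{k+1}(A_{\iso})=\mu$. Thus $A_{\iso}\succeq\mu(I-X)$, and
\begin{equation}\label{eq:within}
\lag A_{\iso},Z-X\rag=\lag A_{\iso},Z\rag\geq\mu\eps.
\end{equation}

\paragraph{Step 2: Edges between clusters.}
Fix $a$ and let $r_a:=(I-Z)\varphi_a$. From $Z\geq0$ we have $0\leq Z\varphi_a\leq Z\varphi=\varphi$, so $r_a$ is nonnegative on $\Gamma_a$ and nonpositive elsewhere. Also $\varphi^{\top}r_a=0$, because $(I-Z)\varphi=0$. Next, the first formula in~\eqref{eq:lap} gives $|L_{\delta}1_{\Gamma_a}|\leq D_{\delta}1_N\leq\rho M1_N$, and hence $|A_{\delta}\varphi_a|\leq\rho\varphi$. Therefore
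\[
\varphi_a^{\top}A_{\delta}r_a\leq\rho\,\varphi^{\top}|r_a|=\rho\,(2\varphi_a-\varphi)^{\top}r_a=2\rho\,\varphi_a^{\top}r_a.
\]
Dividing by $\varphi_a^{\top}\varphi_a$ and summing over $a$ yields $\Tr(A_{\delta}(I-Z)X)\leq2\rho\eps$. Now take the inner product of~\eqref{eq:key} with $A_{\delta}\succeq0$ to obtain
\begin{equation}\label{eq:between}
\lag A_{\delta},Z-X\rag\geq-2\Tr\big(A_{\delta}(I-Z)X\big)\geq-4\rho\eps.
\end{equation}

\medskip\noindent
Adding~\eqref{eq:within} and~\eqref{eq:between}, we conclude that
\[
\lag A,Z-X\rag\geq(\mu-4\rho)\,\eps\geq\frac{\mu-4\rho}{2}\,\|Z-X\|_F^2.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:rcut} and~\ref{thm:ncut}}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:rcut}}]
For $M=I$, condition~\eqref{cond:rcut} is exactly the hypothesis $4\rho<\mu$ of Theorem~\ref{thm:growth}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:ncut}}]
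For $M=D$ we have $\rho=\max_i(D_{\delta})_{ii}/D_{ii}=\|P_{\delta}\|_{\infty}$, which is less than one because $D_{\iso}$ is invertible. Moreover $D_{\iso}=D-D_{\delta}\succeq(1-\rho)D$. By the Courant--Fischer theorem,
\[
\mu=\min_{\dim V=k+1}\ \max_{0\neq v\in V}\frac{v^{\top}L_{\iso}v}{v^{\top}Dv},
\]
and the same formula with $D_{\iso}$ in the denominator gives $\lambda_{k+1}(L_{\rw,\iso})$. Hence
\[
\mu\geq(1-\rho)\,\lambda_{k+1}(L_{\rw,\iso})>4\rho
\]
by~\eqref{cond:ncut}, and Theorem~\ref{thm:growth} applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:path}: A path on four vertices}

\begin{proof}
Each cluster is one edge of unit weight, with Laplacian eigenvalues $0$ and $2$, and $D_{\delta}=\diag(0,w,w,0)$. For $0\leq t\leq\frac14$ let $s:=\frac{1-t}{2}-t^2$ and
\[
Z_t:=\begin{bmatrix}
\frac{1+t}{2}&s&t^2&0\\[2pt]
s&\frac{1-t}{2}&t&t^2\\[2pt]
t^2&t&\frac{1-t}{2}&s\\[2pt]
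0&t^2&s&\frac{1+t}{2}
\end{bmatrix}.
\]
This matrix is nonnegative, its rows sum to one, its trace is $2$, and $Z_0=X_{\rcut}$. The vectors of the form $(x,y,y,x)$ and those of the form $(x,y,-y,-x)$ make up two complementary invariant subspaces, on which $Z_t$ acts by
\[
\frac12\begin{bmatrix}1+t&1-t\\1-t&1+t\end{bmatrix}
\qquad\text{and}\qquad
\frac12\begin{bmatrix}1+t&1-t-4t^2\\1-t-4t^2&1-3t\end{bmatrix}.
\]
Both matrices have positive trace, and their determinants $t$ and $t^2(1-2t-4t^2)$ are nonnegative. So $Z_t\succeq0$, and $Z_t$ is feasible. Since $\lag L,Z\rag=\sum_{i<j}W_{ij}(Z_{ii}+Z_{jj}-2Z_{ij})$ for symmetric $Z$, we find
\[
\lag L,Z_t\rag=2(t+2t^2)+w(1-3t)=\lag L,X_{\rcut}\rag-(3w-2)t+4t^2.
\]
If $w>\frac23$, this is less than $\lag L,X_{\rcut}\rag$ for small $t>0$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BDS21}
M.~Boedihardjo, S.~Deng, and T.~Strohmer.
A performance guarantee for spectral clustering.
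\emph{SIAM Journal on Mathematics of Data Science}, 3(1), 2021. arXiv:2007.05627.

\bibitem{BGRV16}
F.~Bunea, C.~Giraud, M.~Royer, and N.~Verzelen.
PECOK: a convex optimization approach to variable clustering.
arXiv:1606.05100, 2016.

\bibitem{ChenY19}
X.~Chen and Y.~Yang.
Diffusion $K$-means clustering on manifolds: provable exact recovery via semidefinite relaxations.
arXiv:1903.04416, 2019.

\bibitem{GiraudV18}
C.~Giraud and N.~Verzelen.
Partial recovery bounds for clustering with the relaxed $K$-means.
\emph{Mathematical Statistics and Learning}, 1(3/4):317--374, 2018. arXiv:1807.07547.

\bibitem{LingS20}
S.~Ling and T.~Strohmer.
Certifying global optimality of graph cuts via semidefinite relaxation: a performance guarantee for spectral clustering.
\emph{Foundations of Computational Mathematics}, 20(3), 2020. arXiv:1806.11429.

\bibitem{PengW07}
J.~Peng and Y.~Wei.
Approximating K-means-type clustering via semidefinite programming.
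\emph{SIAM Journal on Optimization}, 18(1):186--205, 2007.

\bibitem{Von07}
U.~von Luxburg.
A tutorial on spectral clustering.
\emph{Statistics and Computing}, 17(4):395--416, 2007.

\bibitem{VuCLR13}
V.~Q.~Vu, J.~Cho, J.~Lei, and K.~Rohe.
Fantope projection and selection: a near-optimal convex relaxation of sparse PCA.
In \emph{Advances in Neural Information Processing Systems 26}, 2013.

\bibitem{XingJ03}
E.~P.~Xing and M.~I.~Jordan.
On semidefinite relaxation for normalized k-cut and connections to spectral clustering.
Technical report, University of California, Berkeley, 2003.

\end{thebibliography}

\end{document}
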